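\documentclass[aps,pra,11pt,tightenlines,notitlepage,nofootinbib,onecolumn]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,braket}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Hup}{\widetilde{H}^{\uparrow}_{\alpha}}
\newcommand{\norm}[2]{\left\lVert#1\right\rVert_{#2}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtcolorbox{resultbox}[1]{colback=white,colframe=gray!20,coltitle=black,title={\textbf{#1}}}

\begin{document}

\title{A short proof of the converse to the quantum leftover hash lemma for 4*-universal hashing}
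\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regula and Cheng [arXiv:2611.33270] showed that, for finite-dimensional classical--quantum sources and 4*-universal hash families with at least two outputs, the trace-distance error of privacy amplification is at least one third of the upper bound given by the leftover hash lemma of Regula and Tomamichel. They deduced the i.i.d.\ error exponent of such families at every positive rate. We give a short proof of both statements, with the same constant. The optimality conditions of the underlying hypothesis testing problem single out a measurement of the side information, and once it is performed the converse is a scalar Cauchy--Schwarz inequality. No operator truncation is needed. The same conditions give the matching upper bound, and the exponent follows from pinching and Fekete's lemma, without a large-deviation theorem.
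\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Privacy amplification uses a random hash function to turn a partially secret variable into a key that is almost uniform and almost independent of a quantum adversary~\cite{renner}. Its security rests on the leftover hash lemma, which bounds the trace distance from an ideal key. Dupuis~\cite{dupuis} proved such a bound in terms of sandwiched R\'enyi entropies, and Regula and Tomamichel~\cite{rt} strengthened it using measured smooth entropies. Until recently, matching lower bounds on the exponential scale were available only for classical sources, fully independent hashing, and sufficiently high rates~\cite{hayashi,hw}.

Regula and Cheng~\cite[Theorem~11]{rc} proved that the bound of~\cite{rt} is tight within a factor of three for every source and every 4*-universal hash family. Their proof adapts the method of Haagerup and Musat~\cite{hm} for the non-commutative Khintchine inequality~\cite{lpp}. A random operator is built from an optimal hypothesis test and truncated to make it bounded. The discarded part is then projected back onto the space of tests, estimated in two norms, and absorbed using the optimality of the original test. To obtain the error exponent, they combine this with the strong converse exponent of composite hypothesis testing~\cite{ht} and a minimax argument. Cheng, Gao, Li, and Qiu~\cite{cglq} concurrently found the same exponent for fully independent hashing. They use the composite testing exponent, complex interpolation, and the non-commutative Rosenthal inequality~\cite{jx}.

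Our observation is that the random operator need not be made bounded, because it is enough to \emph{measure} it. The Lagrange multipliers of the testing problem express the hashing error through an anticommutator with this operator, and in its eigenbasis the anticommutator becomes a product of numbers.

\subsection{Summary of results}

We reprove~\cite[Theorem~11]{rc} in full, as Theorem~\ref{thm:main} below. For a finite-dimensional classical--quantum state $\rho_{XE}$ and a 4*-universal family of functions $f\colon\X\to\Z$ with $|\Z|\geq2$, we show that
\begin{equation}
 \EE_f\frac12\norm{\rho^f_{ZE}-\frac{\id_Z}{|\Z|}\otimes\rho_E}{1}\geq\frac13\,\pi_{|\Z|/4}(X|E)_\rho,
\end{equation}
where $\pi_k$ is the half-quadratic testing probability defined in~\eqref{eq:pi}. The proof, in Sections~\ref{sec:kkt} and~\ref{sec:converse}, uses the Karush--Kuhn--Tucker conditions, the expansion of one square, and the Cauchy--Schwarz inequality.

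In Section~\ref{sec:exponent} we deduce that 4*-universal hashing of i.i.d.\ copies of $\rho_{XE}$ at a rate $R>0$ has the error exponent
\begin{equation}\label{eq:E}
 \mathsf{E}(R)\coloneqq\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}\left(\Hup(X|E)_\rho-R\right),
\end{equation}
and that every 2-universal family achieves at least this exponent. We prove the required leftover hash lemma as well, so no result of~\cite{rc,rt,trt} is assumed. Besides textbook facts, we quote only the first-order condition~\eqref{eq:fixed} for the state that optimises $\Hup$, and only for the exponent. The separate results of~\cite{rc} on the strong converse regime are not considered here.

Several ingredients come from earlier work. The random choice of a bin and the random operator are those of~\cite{rc}. Our two moment bounds are versions of estimates in~\cite[Lemmas~13 and~14]{rc}, which build on~\cite{hm}. The decomposition in Lemma~\ref{lem:kkt} is an optimal Hermitian smoothing in the sense of~\cite{rt}, and a similar stationarity condition, with a fixed reference state, is used in the strong converse analysis of~\cite{rc}. Anticommutators with a density appear in the work of Pisier and Ricard~\cite{pr} on Khintchine inequalities. Closest to our use of them is the factorisation $x_i=\alpha u_i+u_i\beta$ of Cadilhac~\cite[Theorem~2.8]{cadilhac}, which he applies to variables that satisfy a Khintchine inequality in operator norm, such as free Haar unitaries. The step we add is the measurement, which reduces the problem to the scalar fourth-moment method~\cite{berger}.

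\section{Preliminaries}

\subsection{States, tests, and entropies}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are natural. A classical--quantum (CQ) state is written as $\rho_{XE}=\sum_x\proj{x}\otimes\rho_x$, where $\rho_x\geq0$ and $\rho_E=\sum_x\rho_x$ has unit trace. For $k>0$, the \emph{half-quadratic testing probability} of~\cite{rc} is
\begin{equation}\label{eq:pi}
 \pi_k(X|E)_\rho\coloneqq\inf_{\omega}\,\sup\left\{\Tr N\rho_{XE}\;\middle|\;0\leq N\leq\id,\ \Tr N^2(\id_X\otimes\omega)\leq k\right\},
\end{equation}
with the infimum over states $\omega$ on $E$. (In~\cite{rc} the symbol carries a triangle.) We abbreviate it to $\pi_k$. A family $(M_x)_x$ of operators on $E$ will be called \emph{$k$-feasible} if
\begin{equation}
 0\leq M_x\leq\id\quad\forall x,\qquad V\coloneqq\sum_xM_x^2\leq k\id .
\end{equation}

For $\alpha>1$ we write $\theta=\frac{\alpha-1}{\alpha}$. The sandwiched R\'enyi conditional entropy is
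\begin{equation}
 \Hup(X|E)_\rho\coloneqq\frac{1}{1-\alpha}\log\inf_\omega\sum_x\Tr\left(\omega^{-\theta/2}\rho_x\,\omega^{-\theta/2}\right)^\alpha,
\end{equation}
with the infimum over invertible states $\omega$.

\subsection{Hash functions}

A hash family $\F$ is a probability distribution on functions $f\colon\X\to\Z$. It is \emph{$m$-universal} if
\begin{equation}
 \Pr_f\big(f(x_1)=\dots=f(x_j)\big)\leq|\Z|^{1-j}
\end{equation}
whenever $2\leq j\leq m$ and $x_1,\dots,x_j$ are distinct, and \emph{$m$*-universal} if equality always holds. The error of the family is
\begin{equation}
 \Delta_\F(\rho_{XE})\coloneqq\EE_f\frac12\norm{\rho^f_{ZE}-\frac{\id_Z}{|\Z|}\otimes\rho_E}{1},
 \qquad
 \rho^f_{ZE}\coloneqq\sum_x\proj{f(x)}\otimes\rho_x .
\end{equation}

As in~\cite{rc}, we look at a single bin $u\in\Z$, drawn uniformly and independently of $f$. Assume $|\Z|\geq2$ and put
\begin{equation}
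 p\coloneqq\frac1{|\Z|},\qquad r\coloneqq\frac{p}{1-p}\in(0,1],\qquad
 \xi_x\coloneqq\frac{\delta_{f(x),u}-p}{1-p}.
\end{equation}
For any hash family, $\xi_x$ equals $1$ with probability $p$ and $-r$ otherwise. Checking these two values gives
\begin{equation}\label{eq:xi}
 \EE\xi_x=0,\qquad \xi_x^2=r+(1-r)\,\xi_x,\qquad|\xi_x|=2p+(1-2p)\,\xi_x .
\end{equation}
Since the trace norm is additive over the bins,
\begin{equation}\label{eq:S}
 \Delta_\F(\rho_{XE})=\frac1{2r}\EE\norm{S}{1},\qquad S\coloneqq\sum_x\xi_x\rho_x .
\end{equation}
For distinct $x_1,\dots,x_j$ we have $\EE\prod_i\delta_{f(x_i),u}=p\Pr_f(f(x_1)=\dots=f(x_j))$. If $\F$ is 2-universal, it follows that $\EE\xi_x\xi_{x'}\leq0$ for $x\neq x'$, with equality if $\F$ is 2*-universal. If $\F$ is 4*-universal, the product has mean $p^j$ for all $j\leq4$, so the events $\{f(x)=u\}$, and with them the variables $\xi_x$, are four-wise independent.

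\section{Tightness of leftover hashing}

\subsection{Optimality conditions for half-quadratic testing}\label{sec:kkt}

We first express the source in terms of an optimal test.

\begin{resultbox}{Decomposition of the source}
\begin{lemma}\label{lem:kkt}
For any CQ state and $k>0$, $\pi_k$ is the maximum of $\sum_x\Tr\rho_xM_x$ over $k$-feasible families. Moreover, there are a maximiser $(M_x)_x$ and operators $Q_x\geq0$, $\sigma\geq0$ such that
\begin{equation}\label{eq:kkt}
 \rho_x=Q_x+\tfrac12(\sigma M_x+M_x\sigma),\qquad \pi_k=\sum_x\Tr Q_x+k\Tr\sigma .
\end{equation}
\end{lemma}
\end{resultbox}

\begin{proof}
Let $\mu$ be the maximum of $\sum_x\Tr\rho_xM_x$ over the compact set of Hermitian families with $M_x\leq\id$ and $V\leq k\id$. Replacing each $M_x$ by its positive part preserves the constraints and does not decrease the objective, so we can choose a $k$-feasible maximiser. The problem is convex and $M_x=0$ is strictly feasible. The Karush--Kuhn--Tucker conditions~\cite[Section~5.9]{bv} therefore hold for the Lagrangian
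\begin{equation}
 \sum_x\Tr\rho_xM_x+\sum_x\Tr Q_x(\id-M_x)+\tfrac12\Tr\sigma(k\id-V)
\end{equation}
with some $Q_x,\sigma\geq0$. Stationarity in $M_x$ is the first identity in~\eqref{eq:kkt}. Complementary slackness reads $\Tr Q_xM_x=\Tr Q_x$ and $\Tr\sigma V=k\Tr\sigma$, and hence $\mu=\sum_x\Tr Q_x+k\Tr\sigma$.

It remains to see that $\mu=\pi_k$. The test $M=\sum_x\proj{x}\otimes M_x$ is allowed in~\eqref{eq:pi} for every $\omega$, so $\pi_k\geq\mu$. Conversely, take a state $\omega$ with $\sigma=(\Tr\sigma)\,\omega$. Any test $N$ allowed for this $\omega$ satisfies
\begin{equation}
 \Tr N\rho_{XE}\leq\sum_x\Tr Q_x+\operatorname{Re}\Tr N(\id_X\otimes\sigma)M\leq\sum_x\Tr Q_x+k\Tr\sigma=\mu,
\end{equation}
where the second step is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{One-shot converse under 4*-universal hashing}\label{sec:converse}

\begin{resultbox}{The converse of Regula and Cheng}
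\begin{theorem}\label{thm:main}
Let $\rho_{XE}$ be a finite-dimensional CQ state. Every 4*-universal family $\F$ of functions $\X\to\Z$ with $|\Z|\geq2$ satisfies
\begin{equation}\label{eq:main}
 \Delta_\F(\rho_{XE})\geq\frac13\,\pi_{|\Z|/4}(X|E)_\rho .
\end{equation}
Furthermore, suppose that $\frac1n\log|\Z_n|\to R>0$. For any non-empty classes $\mathfrak{F}_n$ of 4*-universal families of functions $\X^n\to\Z_n$,
\begin{equation}\label{eq:mainexp}
 \lim_{n\to\infty}-\frac1n\log\inf_{\F\in\mathfrak{F}_n}\Delta_\F(\rho_{XE}^{\otimes n})=\mathsf{E}(R),
\end{equation}
with $\mathsf{E}(R)$ as in~\eqref{eq:E}. Every sequence of 2-universal families $\F_n$ of functions $\X^n\to\Z_n$ achieves this exponent, in the sense that $\liminf_n-\frac1n\log\Delta_{\F_n}(\rho_{XE}^{\otimes n})\geq\mathsf{E}(R)$.
\end{theorem}
\end{resultbox}

We prove~\eqref{eq:main} here and the asymptotic statements in Section~\ref{sec:exponent}. Multiplying the decomposition~\eqref{eq:kkt} by $\xi_x$ and summing over $x$ gives
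\begin{equation}\label{eq:SY}
 S=\sum_x\xi_xQ_x+\tfrac12(\sigma Y+Y\sigma),\qquad Y\coloneqq\sum_x\xi_xM_x .
\end{equation}

\begin{remark}[Proof idea]
Suppose that all $Q_x$ vanish. If $Y\ket{i}=y_i\ket{i}$, then $\bra{i}S\ket{i}=y_i\bra{i}\sigma\ket{i}$, whether or not $\sigma$ commutes with $Y$. Hence $\norm{S}{1}\geq\Tr\sigma|Y|$, and we are left with the classical task of bounding a first absolute moment from below using the second and fourth moments. In general, the $Q_x$ cost only one more moment of $Y$, because their diagonal entries are non-negative in every basis.
\end{remark}

\begin{lemma}[Two moments]\label{lem:moments}
Let $\F$ be 4*-universal, let $|\Z|\geq2$ and $k=|\Z|/4$, and let $(M_x)_x$ be $k$-feasible. Then $Y=\sum_x\xi_xM_x$ satisfies
\begin{equation}
 \EE\big[|\xi_x|\,Y^2\big]\leq\tfrac32\,r\,\id\quad\forall x,\qquad \EE|Y|^3\leq\tfrac32\,rk\,\id .
\end{equation}
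\end{lemma}

\begin{proof}
Order $\X$ arbitrarily. By~\eqref{eq:xi},
\begin{equation}\label{eq:square}
 Y^2=rV+(1-r)\sum_x\xi_xM_x^2+\sum_{x<x'}\xi_x\xi_{x'}\,(M_xM_{x'}+M_{x'}M_x).
\end{equation}
Four-wise independence makes the variables $1$, $\xi_x$, and $\xi_x\xi_{x'}$ ($x<x'$) mutually orthogonal, with second moments $1$, $r$, and $r^2$. Pairing~\eqref{eq:square} with $|\xi_x|=2p+(1-2p)\xi_x$ and using $pk=\frac14$ gives the first claim:
\begin{equation}
 \EE\big[|\xi_x|\,Y^2\big]=2prV+(1-2p)(1-r)\,rM_x^2\leq\left(\tfrac12+1\right)r\,\id .
\end{equation}
Pairing~\eqref{eq:square} with itself gives
\begin{equation}
 \EE Y^4=r^2V^2+r(1-r)^2\sum_xM_x^4+r^2\sum_{x<x'}(M_xM_{x'}+M_{x'}M_x)^2 .
\end{equation}
Since $(C+C^\dagger)^2\leq2(CC^\dagger+C^\dagger C)$ for any $C$, the last sum is at most $2\sum_xM_xVM_x\leq2kV$. Together with $V^2\leq kV$, $M_x^4\leq M_x^2$, and $rk=\frac{1+r}{4}$, this yields $\EE Y^4\leq(3rk+1-r)\,rV\leq2rV$. The second claim follows from $|Y|^3\leq\frac12(Y^2+Y^4)$ and $\EE Y^2=rV$.
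\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, one-shot bound]
Take $M_x$, $Q_x$, and $\sigma$ from Lemma~\ref{lem:kkt} with $k=|\Z|/4$. For each value of $(f,u)$, choose an orthonormal basis with $Y=\sum_iy_i\proj{i}$, and set $s_i\coloneqq\bra{i}S\ket{i}$. By~\eqref{eq:S} and the orthogonality of the $\xi_x$,
\begin{equation}
 \EE\sum_i|s_i|\leq\EE\norm{S}{1}=2r\Delta_\F,\qquad
 \EE\sum_is_iy_i=\EE\Tr SY=r\sum_x\Tr\rho_xM_x=r\pi_k .
\end{equation}
Taking diagonal entries in~\eqref{eq:SY} gives
\begin{equation}\label{eq:diag}
 |s_i|\leq\sum_x|\xi_x|\bra{i}Q_x\ket{i}+|y_i|\bra{i}\sigma\ket{i}.
\end{equation}
Multiply by $y_i^2$, sum over $i$, and apply Lemma~\ref{lem:moments} and~\eqref{eq:kkt}:
\begin{equation}
 \EE\sum_i|s_i|\,y_i^2\leq\sum_x\Tr Q_x\EE\big[|\xi_x|\,Y^2\big]+\Tr\sigma\EE|Y|^3\leq\tfrac32\,r\pi_k .
\end{equation}
The Cauchy--Schwarz inequality now gives
\begin{equation}
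 (r\pi_k)^2=\Big(\EE\sum_is_iy_i\Big)^2\leq\Big(\EE\sum_i|s_i|\Big)\Big(\EE\sum_i|s_i|\,y_i^2\Big)\leq3r^2\,\Delta_\F\,\pi_k,
\end{equation}
and so $\pi_k\leq3\Delta_\F$.
\end{proof}

\section{Error exponent}\label{sec:exponent}

To pass from~\eqref{eq:main} to the exponent, we need the matching upper bound on the error and the asymptotics of $\pi_k$.

\subsection{Achievability from the same decomposition}

The following is the leftover hash lemma of~\cite{rt} and its 2-universal version from~\cite{trt}, in the form given to them in~\cite{rc}. It follows from the triangle inequality applied to~\eqref{eq:SY}.

\begin{lemma}[Leftover hashing]\label{lem:lhl}
Let $|\Z|\geq2$. Then $\Delta_\F(\rho_{XE})\leq\pi_{\gamma|\Z|/4}(X|E)_\rho$ holds with $\gamma=1$ if $\F$ is 2*-universal, and with $\gamma=2$ if $\F$ is 2-universal.
\end{lemma}

\begin{proof}
The covariance matrix $C=(\EE\xi_x\xi_{x'})_{x,x'}$ satisfies $C\leq\gamma r\id$. Indeed, $C=r\id$ in the 2*-universal case. In the 2-universal case, $G=r\id-C$ has non-negative entries, and $G\leq r\id$ because $C\geq0$. Thus $-a^TGa\leq|a|^TG|a|\leq r\,a^Ta$ for every real vector $a$, where $|a|$ is taken entrywise, and so $C\leq2r\id$.

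Apply Lemma~\ref{lem:kkt} with $k=\gamma|\Z|/4$. Then $\EE Y^2=\sum_{x,x'}C_{xx'}M_xM_{x'}\leq\gamma rV\leq(2rk)^2\id$, since $\gamma=4pk\leq4rk$. Using $\EE|\xi_x|=2p\leq2r$ and $\norm{\sigma Y}{1}^2\leq\Tr\sigma\,\Tr\sigma Y^2$ in~\eqref{eq:SY}, we obtain
\begin{equation}
 \EE\norm{S}{1}\leq2r\sum_x\Tr Q_x+\sqrt{\Tr\sigma\,\Tr\sigma\EE Y^2}\leq2r\pi_k .
\end{equation}
The claim follows from~\eqref{eq:S}.
\end{proof}

\subsection{Asymptotics through tensor powers}

Write $\pi^{(n)}_k\coloneqq\pi_k(X^n|E^n)_{\rho^{\otimes n}}$, $H_\alpha\coloneqq\Hup(X|E)_\rho$, and $d\coloneqq\dim E$. We may assume $\rho_E>0$, as restricting $E$ to the support of $\rho_E$ changes neither $\pi^{(n)}_k$ nor $H_\alpha$. By~\cite[Lemma~5]{ht}, for each $\alpha>1$ the infimum defining $H_\alpha$ is attained at a state $\omega>0$ that satisfies the first-order condition
\begin{equation}\label{eq:fixed}
 \sum_xA_x^\alpha=q\,\omega,\qquad\text{where}\quad A_x\coloneqq\omega^{-\theta/2}\rho_x\,\omega^{-\theta/2},\quad q\coloneqq e^{(1-\alpha)H_\alpha}.
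\end{equation}
We use it to compare $\pi^{(n)}_k$ with $H_\alpha$ in both directions. The pinching step is the usual one in quantum hypothesis testing~\cite{pinching,mo}.

\begin{lemma}[Comparison with R\'enyi entropies]\label{lem:renyi}
For $\alpha\in(1,2]$, $\theta=\frac{\alpha-1}{\alpha}$, $n\geq1$, and $k>0$,
\begin{equation}\label{eq:renyi}
 \pi^{(n)}_k\leq k^\theta e^{-n\theta H_\alpha},\qquad
 \int_0^1\pi^{(n)}_{t^{-1/\theta}}\,\mathrm{d}t\geq(n+1)^{-2d}\,e^{-n\theta H_\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof $x$ ranges over $\X^n$, and $\rho_x$, $A_x$, $\omega$, $q$ denote the $n$-fold products. The identity $\sum_xA_x^\alpha=q\,\omega$ still holds, now with $q^{1-\theta}=q^{1/\alpha}=e^{-n\theta H_\alpha}$.

Let $(M_x)_x$ be $k$-feasible. H\"older's inequality and the Araki--Lieb--Thirring inequality~\cite{araki}, which states that $\Tr(BMB)^s\leq\Tr B^sM^sB^s$ for $B,M\geq0$ and $s\geq1$, give
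\begin{equation}
 \sum_x\Tr\rho_xM_x\leq q^{1/\alpha}\Big(\sum_x\Tr\big(\omega^{\theta/2}M_x\omega^{\theta/2}\big)^{1/\theta}\Big)^{\theta}
 \leq q^{1/\alpha}\Big(\sum_x\Tr\omega M_x^{1/\theta}\Big)^\theta .
\end{equation}
As $1/\theta\geq2$, we have $M_x^{1/\theta}\leq M_x^2$, and the first bound follows.

For the second, let $\PP$ be the pinching onto the $\nu\leq(n+1)^d$ eigenspaces of $\omega$. Define $W_x\coloneqq\PP(A_x)^\alpha(q\omega)^{-1}$, a product of commuting positive operators. Operator convexity of $t\mapsto t^\alpha$ gives $\PP(A_x)^\alpha\leq\PP(A_x^\alpha)$, so that $\sum_xW_x\leq\id$. Since $W_x$ commutes with $\omega$ and $\PP(\rho_x)=\omega^\theta\PP(A_x)$,
\begin{equation}
 \sum_x\Tr\rho_xW_x^\theta=q^{-\theta}\sum_x\Tr\PP(A_x)^\alpha\geq\nu^{-\alpha}q^{1-\theta},
\end{equation}
where we used the pinching inequality $A_x\leq\nu\PP(A_x)$~\cite{pinching}. Now $W_x^\theta=\int_0^1\Pi_{x,t}\,\mathrm{d}t$, where $\Pi_{x,t}$ is the spectral projection of $W_x^\theta$ for the interval $(t,\infty)$. As $\Pi_{x,t}^2\leq t^{-1/\theta}W_x$, the family $(\Pi_{x,t})_x$ is $t^{-1/\theta}$-feasible. Hence $\sum_x\Tr\rho_xW_x^\theta$ is at most the integral in~\eqref{eq:renyi}.
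\end{proof}

\begin{resultbox}{Exponent of the testing probability}
\begin{proposition}\label{prop:exp}
For any finite-dimensional CQ state, if $\frac1n\log k_n\to R>0$, then $-\frac1n\log\pi^{(n)}_{k_n}\to\mathsf{E}(R)$.
\end{proposition}
\end{resultbox}

\begin{proof}
We have $0<\pi_k^{(n)}\leq1$. Taking tensor products of feasible families, and rescaling them, shows that
\begin{equation}\label{eq:super}
 \pi^{(n+m)}_{kl}\geq\pi^{(n)}_k\pi^{(m)}_l\quad(k,l>0),\qquad
 \pi^{(n)}_k\leq\pi^{(n)}_l\leq\sqrt{l/k}\;\pi^{(n)}_k\quad(0<k\leq l).
\end{equation}
By the second property we may take $k_n=e^{nR}$. By the first and Fekete's lemma,
\begin{equation}
 g(s)\coloneqq\lim_{n\to\infty}-\frac1n\log\pi^{(n)}_{e^{ns}}=\inf_n\,-\frac1n\log\pi^{(n)}_{e^{ns}}
\end{equation}
exists for every real $s$. The first bound in~\eqref{eq:renyi} gives $g(R)\geq\mathsf{E}(R)$.

By~\eqref{eq:super}, $g$ is midpoint convex, non-increasing, and $\frac12$-Lipschitz. It is therefore convex, and has a supporting line $s\mapsto c-\theta s$ at $R$ with $\theta\in[0,\frac12]$ and $c=g(R)+\theta R\geq0$. If $\theta=0$, then $g(R)\leq g(\log|\X|)=0$, because $M_x=\id$ is $|\X|^n$-feasible. This suffices, since $\mathsf{E}(R)\geq0$ follows from $H_\alpha\geq-\log d$ on letting $\alpha\to1$.

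If $\theta>0$, put $\alpha=\frac1{1-\theta}\in(1,2]$. As $g$ is an infimum over $n$, the supporting line gives $\pi^{(n)}_k\leq e^{-nc}k^\theta$ for \emph{all} $n$ and $k$. The second bound in~\eqref{eq:renyi} then yields
\begin{equation}
 (n+1)^{-2d}\,e^{-n\theta H_\alpha}\leq\int_0^1\min\left\{1,\frac{e^{-nc}}{t}\right\}\mathrm{d}t=(1+nc)\,e^{-nc}.
\end{equation}
Letting $n\to\infty$ gives $c\leq\theta H_\alpha$, that is, $g(R)\leq\theta(H_\alpha-R)\leq\mathsf{E}(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, asymptotic statements]
For large $n$ we have $|\Z_n|\geq2$. By~\eqref{eq:main} and Lemma~\ref{lem:lhl}, the error of every 4*-universal family lies between $\frac13\pi^{(n)}_{|\Z_n|/4}$ and $\pi^{(n)}_{|\Z_n|/4}$, and the error of every 2-universal family is at most $\pi^{(n)}_{|\Z_n|/2}$. By Proposition~\ref{prop:exp}, all three bounds have exponent $\mathsf{E}(R)$.
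\end{proof}

\section{Discussion}

The leftover hash lemma and its converse both come from the identity~\eqref{eq:SY}: the upper bound from its trace norm, and the lower bound from its diagonal in the eigenbasis of $Y$. Compared with~\cite{rc}, the scalar inequality~\eqref{eq:diag} takes the place of the truncation, the operator Bessel inequality for the remainder, and the absorption of that remainder. Convex duality, which~\cite{rc} also needs in order to pass between the forms of $\pi_k$, is used once. The two moment estimates remain, but both are read off from the expansion~\eqref{eq:square}.

In the asymptotic part, the composite testing exponent of~\cite{ht} is no longer needed, and neither are the universal permutation-invariant state and the G\"artner--Ellis theorem on which it rests. The restriction to $\alpha\leq2$ comes from the Lipschitz constant $\frac12$ of $g$, that is, from the square in the constraint on the test. Testing exponents have been derived from behaviour under tensor products before, by different, algebraic means~\cite{pvw}.

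The fourth-order assumption cannot be lowered to a third-order one, as the standard example of linear hashing shows. A uniformly random linear map $\mathbb{F}_2^n\to\mathbb{F}_2^m$ with $1\leq m\leq n$ is 3*-universal, because two distinct non-zero binary vectors are linearly independent. For a uniform source without side information, the error vanishes whenever the map is surjective, so $\Delta_\F\leq2^{m-n}$. On the other hand $\pi_{|\Z|/4}=\frac12\,2^{(m-n)/2}$, and so~\eqref{eq:main} fails for 3*-universal families with any positive constant. For 4*-universal families, we have not tried to improve the constant $\frac13$.

\end{document}
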